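\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode,thm-restate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathsf{1}}
\newcommand{\comb}{\mathsf{comb}}
\newcommand{\DCE}{\mathsf{DCE}}
\newcommand{\ECE}{\mathsf{ECE}}
\newcommand{\Law}{\mathsf{Law}}
\newcommand{\Ent}{\mathsf{Ent}}
\newcommand{\dfc}{\mathsf{def}}
\newcommand{\lab}{\mathsf{lab}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mH}{\mathcal{H}}

\title{When high dimensional online calibration is tractable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
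An online forecaster predicts points of a convex set. It is calibrated if the outcomes that follow each prediction average to that prediction, with errors measured in a given norm. Peng showed that on the $d$-dimensional simplex, any constant accuracy is reached in $\poly(d)$ days, where classical algorithms need $\exp(d)$. Further sufficient conditions and sharp rates for $\ell_p$ balls have followed, but it has remained unknown which forecasting problems escape the curse of dimensionality.

We answer this question, up to quasi-polynomial factors, for every convex set and every norm. We introduce the \emph{comb dimension} $L$, the largest height of a certain tree of outcomes. At constant accuracy, and up to a constant change of scale, the optimal number of days lies between $2^{L}$ and $(dL)^{O(L^2)}$. Thus quasi-polynomial calibration is possible exactly when the comb dimension is polylogarithmic. The proof shows that recursive adversaries of the kind used by Peng are universal: one can be extracted from any hard adversary. The result also covers classes of events over exponentially large outcome spaces. In infinite dimension, we show that the ball of a Banach space can be calibrated if and only if the space is superreflexive.
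\end{abstract}

\section{Introduction}

On each of $T$ days, a forecaster announces a point $p_t$ of a convex set $Y$ and then sees an outcome $y_t\in Y$, which may be chosen by an adversary. Given a norm in which $Y$ has diameter at most one, the calibration error is
\[
\sum_{p}\Big\|\sum_{t\in[T]}(y_t-p)\cdot\one[p_t=p]\Big\|.
\]
We write $N(\eps)$ for the least $T$ at which some randomized forecaster keeps the expected error at most $\eps T$. Foster and Vohra \cite{FV98} proved that calibration is possible. In dimension $d$, the classical algorithms give $N(\eps)\le(1/\eps)^{O(d)}$ \cite{FV97,MS10}, and whether one can do better was asked in \cite{AM11,HK12}.

\paragraph{High dimensional calibration}
Peng \cite{Pen25} broke the exponential barrier by proving $N(\eps)\le d^{\tilde O(1/\eps^2)}$ for the simplex with the $\ell_1$ norm. Two explanations of this phenomenon have been given. One uses a strongly convex function of small range \cite{FGMS25}, and the other uses the discrete Hilbert transform \cite{FM26}. Each analyzes a particular algorithm and gives a sufficient condition. Matching lower bounds are known for the simplex and for $\ell_p$ balls \cite{Tan27}.

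The pair $(Y,\|\cdot\|)$ is dictated by the application, since the set says what is forecast and the norm says which discrepancies matter. For instance, $Y$ may consist of distributions over strings, and the norm may be the largest discrepancy over a class of events. For statistical and online learning, the VC and Littlestone dimensions tell us which such problems are tractable. We ask for the same kind of answer for calibration.

\subsection{Our results}

Take a tree whose leaves are labeled by points of $Y$. A \emph{comb} consists of a root-to-leaf path together with randomly chosen subtrees, its \emph{teeth}, that hang off the path. Roughly, the tree is $\eps$-shattered if for every path and every $p\in Y$, one linear functional is likely to separate $p$ from all the teeth with margin $\eps$. The \emph{comb dimension} $\comb_\eps$ is the largest height of such a tree. Definition~\ref{def:comb} is the precise version.

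Our bounds also involve a size parameter $D=D(\eps)$ (Definition~\ref{def:size}). It is $O(d\log(3/\eps))$ for any norm on $\mathbb R^d$, and $\poly(n/\eps)$ for any class of $2^{\poly(n)}$ events over $\{0,1\}^n$.

\begin{restatable}{theorem}{thmUpper}\label{thm:upper}
Let $\eps\in(0,1)$, $D=D(\eps)$ and $L=\comb_\eps+1$. There is a randomized forecaster that is $15\eps$-calibrated against every adaptive adversary after
$\exp\big(O\big(L^2(\log(DL)+1/\eps)\big)\big)$ days.
\end{restatable}

\begin{restatable}{theorem}{thmLower}\label{thm:lower}
Let $\eps\in(0,1)$ and $T<2^{\comb_\eps}$. There is an oblivious adversary against which every forecaster has expected calibration error at least $\eps T/2$.
\end{restatable}

Both theorems hold for every convex set and norm, with absolute constants. They immediately give the following characterization.

\begin{corollary}\label{cor:main}
Consider a family of forecasting problems indexed by $d$, with $D(\eps)\le\poly(d)$ for each fixed $\eps$. The following are equivalent.
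\begin{enumerate}
\item For each fixed $\eps$, we have $N(\eps)\le\exp(\log^{O(1)}d)$.
\item For each fixed $\eps$, we have $\comb_\eps\le\log^{O(1)}d$.
\end{enumerate}
The same holds with $d^{o(1)}$ in place of $\log^{O(1)}d$.
\end{corollary}

Section~\ref{sec:apps} shows how to estimate the dimension. It is small if $Y$ carries a strongly convex function of small range, if the norm has a small UMD constant, or merely if averages of \emph{independent} outcomes concentrate. On the other side, it is $\Omega(n)$ for halfspace events over $\{0,1\}^n$, and $d^{\Omega(1)}$ for some norms on $\mathbb R^d$.

Some dependence on $D$ is necessary in Theorem~\ref{thm:upper}. For the ball of a Banach space, our lower bound technique also identifies when calibration is possible with no bound on the size.

\begin{restatable}{theorem}{thmBanach}\label{thm:banach}
Let $Y$ be the ball of radius $1/2$ in a Banach space $X$. If $X$ is superreflexive, then $N(\eps)\le\exp((2/\eps)^{C_X})$ for all $\eps\in(0,1)$. Otherwise $N(\eps)=\infty$ for all $\eps<1/16$.
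\end{restatable}

Our results have two limitations. The exponents in Theorems~\ref{thm:upper} and~\ref{thm:lower} differ by a square and a factor $\log D$. So they do not distinguish polynomial from quasi-polynomial time, and on the simplex and $\ell_p$ balls the specialized bounds are sharper. Also, Theorem~\ref{thm:upper} bounds the number of days only. Its forecaster comes from the minimax theorem and need not be computationally efficient.

\subsection{Related work}

\paragraph{Online calibration}
Besides his algorithm, Peng \cite{Pen25} proved a lower bound of $d^{\tilde\Omega(\log(1/\eps))}$ with a recursive adversary, building on lower bounds for swap regret \cite{PR24,DDFG24}. Fishelson, Golowich, Mohri and Schneider \cite{FGMS25} obtained $\exp(\tilde O(V/\eps^2))$ days whenever $Y$ has a strongly convex function of range $V$. They also proved a lower bound of $\exp(\poly(1/\eps))$ for the simplex. Fishelson and Mohri \cite{FM26} used harmonic weights to obtain $d^{O(1/\eps)}$ days for the cube and $e^{O(1/\eps)}$ for the Euclidean ball.

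In sufficiently high dimension, Zou showed that the simplex takes $d^{(2+o(1))/\eps}$ days (see the account in \cite{Tan27}). Tang \cite{Tan27} found the optimal exponents for the cube and the Euclidean ball, and their order for all $\ell_p$ balls. These lower bounds test each prediction with random functionals that are hidden from the forecaster, and Theorem~\ref{thm:lower} follows the same idea. Closest in spirit to Theorem~\ref{thm:upper} is Tang's duality argument that such tests give the exact value for the Euclidean ball as $d\to\infty$. The minimax approach to calibration is due to Hart \cite{Har22}.

\paragraph{Characterizations of learning}
Our models are the VC dimension \cite{VC71}, the Littlestone dimension \cite{Lit88} and its scale-sensitive version \cite{RST15}, and the link between online linear optimization and martingale type \cite{SST11}. The difficulty of online linear optimization does not determine that of calibration. On the cube $[0,1]^n$, constant average regret takes $\poly(n)$ days, and so does calibration \cite{FM26}. For halfspace events over $\{0,1\}^n$, regret still takes $\poly(n)$ days, while we show that calibration takes $2^{\Omega(n)}$.

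\subsection{Technique overview}

\subsubsection{Lower bound}
The adversary traverses a shattered tree. At each node it plays a distinguished child, and then a random child. On any day, the remaining outcomes lie in the teeth of a random comb. A functional that separates $p$ from all teeth therefore detects an error, whichever days the forecaster picks for $p$. The separation fails with small probability, and the forecaster may try many predictions and reuse the lucky ones. We handle this by splitting the uses of each prediction into pieces whose sizes are capped in advance (Lemma~\ref{lem:split}).

\subsubsection{Upper bound}
We must turn an arbitrary hard adversary into a shattered tree. The minimax theorem gives a random outcome sequence and a random functional for each $p$, such that each outcome is separated from $p$ in conditional expectation. There are two obstacles. The outcomes may depend on the past in any way, whereas the teeth of a comb are independent. Moreover, the separating functional changes from day to day, whereas one functional has to serve a whole tooth.

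Both obstacles are removed by one fact: \emph{a random variable of bounded entropy reveals almost nothing about itself during a typical short window of time.} We grow the tree by restarting the process many times, at widely separated time scales. A tooth at a coarse scale is then nearly independent of the short window that contains all finer teeth. Likewise, the conditional law of the functional barely moves during the window occupied by one tooth. A tooth has exponentially many leaves, so consecutive scales must differ by a factor exponential in $L$. This is the source of the square.

The fact itself (Lemma~\ref{lem:entropy}) is Peng's entropy telescoping, applied to posterior distributions in place of empirical frequencies. Using such an argument to gain conditional independence is familiar from the pinning lemma \cite{Mon08,RT12}.

\section{Preliminary}

\paragraph{Notation}
Throughout, $Y$ is a convex subset of a real vector space, and $\|\cdot\|$ is a seminorm in which $Y$ has diameter at most $1$. A \emph{test} is a linear functional $g$ with $|g(v)|\le\|v\|$ for all $v$. Averages of tests are tests. We write $x_+=\max(x,0)$, and $\|\nu-\nu'\|_1$ for the $\ell_1$ distance between distributions. Entropy and logarithms are natural.

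\paragraph{Calibrated forecasting}
On day $t$, the forecaster draws $p_t$ from a finitely supported distribution $\mu_t$ on $Y$. An adaptive adversary chooses $y_t$ knowing $p_1,\dots,p_{t-1}$. An oblivious adversary draws all outcomes in advance. As in \cite{FV98,Pen25}, we use the expected and the distributional calibration error,
\[
\ECE=\E\sum_p\Big\|\sum_t\one[p_t=p](y_t-p)\Big\|,\qquad
\DCE=\sum_p\Big\|\sum_t\mu_t(p)(y_t-p)\Big\|.
\]
A forecaster is $\eps$-calibrated if $\ECE\le\eps T$. A \emph{distributional forecaster} is a rule that determines $\mu_t$ from $y_1,\dots,y_{t-1}$.

\begin{definition}[Size]\label{def:size}
$D(\eps)$ is the least $D\ge2$ for which there are an $\eps$-net $Z\subseteq Y$ and a set $\mG$ of tests, each of cardinality at most $e^D$, with $\|v\|\le2\max_{g\in\mG}g(v)$ for all $v$.
\end{definition}

In $\mathbb R^d$, volume bounds give $D(\eps)=O(d\log(3/\eps))$. For a class $\mathcal E$ of events over a finite set $\Omega$, we take $Y=\Delta(\Omega)$ and $\|v\|=\max_{E\in\mathcal E}|v(E)|$. By Hoeffding's inequality, empirical distributions of $O(\log(2|\mathcal E|)/\eps^2)$ samples form an $\eps$-net. Hence $D(\eps)=O(\log|\Omega|\log(2|\mathcal E|)/\eps^2)$.

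\paragraph{Comb dimension}
A \emph{$(k,L)$-tree} is a complete tree of height $L$ whose internal nodes have children $0,1,\dots,k$, and whose leaves are labeled by points of $Y$. Leaves have height $0$. We identify a leaf with the sequence $z=(z_L,\dots,z_1)$, where $z_\ell$ is the child taken at height $\ell$. Its set of \emph{open} heights is $O(z)=\{\ell:z_\ell=0\}$.

For $a\in[k]^{O(z)}$ and $\ell\in O(z)$, the $\ell$-th \emph{tooth} of the comb $(z,a)$ is the subtree rooted at child $a_\ell$ of the height-$\ell$ ancestor of $z$. We write $a_{\le\ell}$ for the coordinates of $a$ at heights at most $\ell$.

\begin{definition}[Comb dimension]\label{def:comb}
Let $\eta=\eta(\eps)=2^{-17/\eps}$. A $(k,L)$-tree is \emph{$\eps$-shattered} if for every leaf $z$ and every $p\in Y$, there are tests $(g_a)_{a\in[k]^{O(z)}}$ such that, with probability at least $1-\eta$ over a uniform $a$,
\[
\E[g_a\mid a_{\le\ell}](y-p)\ge\eps\qquad\text{for all $\ell\in O(z)$ and all labels $y$ of the $\ell$-th tooth.}
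\]
We define $\comb_\eps$ as the supremum of $L$ over all $\eps$-shattered $(k,L)$-trees, with $k$ arbitrary.
\end{definition}

The teeth will be played in increasing order of height. The conditional expectation reflects that a forecaster acting during one tooth has not seen the higher ones.

\paragraph{Two tools}
The first tool splits the uses of a prediction. Fix an integer $m\ge1$, and let $n_t(p)=\sum_{s\le t}\mu_s(p)$. A \emph{piece} is a pair $i=(p,j)$ with $j\in\mathbb Z$. Define its weight on day $t$, its cap and its residual by
\[
\mu_t(i)=\frac1m\,\mathrm{length}\big((n_{t-1}(p),n_t(p)]\cap(2^{j-m},2^j]\big),\qquad
b_i=\frac{2^j}{m},\qquad R_i=\sum_t\mu_t(i)(y_t-p).
\]
A piece is \emph{used} if it ever has positive weight. Note that $\mu_t(i)$ depends only on $\mu_1,\dots,\mu_t$, and that $\|R_i\|\le\sum_t\mu_t(i)\le b_i$.

\begin{lemma}[Splitting]\label{lem:split}
We have $\sum_j\mu_t(p,j)=\mu_t(p)$ for all $t$ and $p$. Moreover,
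\[
\sum_{i\text{ used}}b_i\le\frac{2^{m+1}T}{m},\qquad\sum_i\|R_i\|\le\DCE+\frac{4T}{m}.
\]
\end{lemma}
\begin{proof}
The first claim holds because each positive number lies in exactly $m$ intervals $(2^{j-m},2^j]$. Fix $p$ with $n=n_T(p)>0$, and let $R=\sum_t\mu_t(p)(y_t-p)$. The used pieces of $p$ have $2^j<2^mn$, so their caps sum to at most $2^{m+1}n/m$.

The pieces with $2^j<n$ have total weight at most $2n/m$. The other $m$ used pieces satisfy $2^{j-m}<n\le2^j$. Each of them misses only the first $2^{j-m}$ units of weight, so $\|R_{(p,j)}\|\le(\|R\|+2^{j-m})/m$. These bounds sum to at most $\|R\|+2n/m$. Summing over $p$ completes the proof.
\end{proof}

\begin{lemma}[Short windows]\label{lem:entropy}
Let $(\mH_t)$ be a filtration on a finite probability space. Let $W$ take at most $e^E$ values, and put $\nu_t=\Law(W\mid\mH_t)$. If $t$ is independently uniform in an interval $I$ of integers, then for every integer $\Delta\ge1$,
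\[
\E\|\nu_{t+\Delta}-\nu_t\|_1\le\sqrt{2\Delta E/|I|}.
\]
The bound also holds with $t+\Delta$ replaced by any $t'\in[t,t+\Delta]$, provided $(t,t')$ is independent of the underlying space.
\end{lemma}
\begin{proof}
For fixed $t$, we have $\E\,\mathsf{KL}(\nu_{t+\Delta}\|\nu_t)=\Ent(W\mid\mH_t)-\Ent(W\mid\mH_{t+\Delta})$. The sum over $t\in I$ telescopes to at most $\Delta E$. Pinsker's and Jensen's inequalities give the bound. The last claim follows from $\nu_{t'}-\nu_t=\E[\nu_{t+\Delta}-\nu_t\mid\mH_{t'}]$ for fixed $t,t'$.
\end{proof}

\section{Calibrated forecasting from small comb dimension}

\thmUpper*

\paragraph{Parameters}
Fix $Z$ and $\mG$ as in Definition~\ref{def:size}, and set
\begin{gather*}
\delta=\eps\eta/3,\qquad k=\lceil(100DL^4/\delta^2)^2\rceil,\qquad K=(k+1)^L,\\
H=\lceil D(90L^2K^2/\delta)^2\rceil,\qquad T_0=8H^L,\qquad T=\lceil T_0H/\eps\rceil.
\end{gather*}
Then $\log T=O(L^2\log k)=O(L^2(\log(DL)+1/\eps))$.

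\paragraph{Distributional calibration guarantee}
Most of the work lies in the following lemma.

\begin{lemma}\label{lem:distributional}
Some distributional forecaster has $\DCE\le10\eps T$ on every outcome sequence in $Z^T$.
\end{lemma}
\begin{proof}
Suppose not. We construct an $\eps$-shattered $(k,L)$-tree, which contradicts $L>\comb_\eps$.

\medskip{\noindent\bf Step 1.} We first obtain a hard random process. Consider the zero-sum game in which one player chooses all the distributions $\mu_t(\cdot\mid y_{<t})\in\Delta(Z)$. The opponent chooses $y\in Z^T$ and $(g^p)_{p\in Z}\in\mG^Z$, and receives
\[
\sum_{t\in[T]}\sum_{p\in Z}\mu_t(p\mid y_{<t})\,g^p(y_t-p).
\]
This payoff is linear in $\mu$, which ranges over a compact convex set. By our assumption and the choice of $\mG$, the opponent can get at least $5\eps T$ against each $\mu$. The minimax theorem gives a joint law of $(y,g)$ with
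\[
\E\sum_t\lambda_t\ge5\eps T,\qquad\text{where }\lambda_t=\min_{p\in Z}\E[g^p(y_t-p)\mid y_{<t}]\le1.
\]
Call day $t$ \emph{good} if $\lambda_t\ge4\eps$, which is determined by $y_{<t}$. The number $\tau$ of good days satisfies $\E\tau\ge\eps T$. Since $\sum_{j\ge0}\Pr[\tau>j]=\E\tau$ and $\sum_{j\ge0}\Pr[j<\tau<j+T_0]\le T_0$, there is a $j$ with
\[
\Pr[\tau<j+T_0\mid\tau>j]\le T_0/(\eps T)\le1/H.
\]

Condition on $\tau>j$. Rename the outcomes of good days number $j+1,\dots,j+T_0$ as $y_1,\dots,y_{T_0}$, using a fixed point of $Z$ if such a day does not exist. For $0\le t\le T_0$, let $\mH_t$ be generated by all original outcomes before good day number $j+t+1$, or by all outcomes if that day does not exist. Then $y_t$ is $\mH_t$-measurable, and the event we conditioned on lies in $\mH_0$.

For a sample point $\omega$, its \emph{state} $\omega_t$ at time $t$ is the atom of $\mH_t$ that contains it. A state $h$ at time $t<T_0$ is \emph{alive} if
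\[
\E[g^p(y_{t+1}-p)\mid h]\ge4\eps\qquad\forall p\in Z,
\]
and \emph{dead} otherwise. Let $B$ be the event that some state is dead. We have shown that $\Pr[B]\le1/H$.

Let $\lab(h)\in Z$ be within $\eps$ of $\E[y_{t+1}\mid h]$. Put $\gamma^p_t=\Law(g^p\mid\mH_t)$ and $\bar g^p_t=\E[g^p\mid\mH_t]$. If $u\le v$ and $\omega_v$ is alive, then
\begin{align}
\bar g^p_u(\lab(\omega_v)-p)
&\ge\E[\bar g^p_u(y_{v+1}-p)\mid\mH_v]-\eps\notag\\
&\ge\E[\bar g^p_{v+1}(y_{v+1}-p)\mid\mH_v]-\E\big[\|\gamma^p_{v+1}-\gamma^p_u\|_1\mid\mH_v\big]-\eps\notag\\
&\ge3\eps-\E\big[\|\gamma^p_{v+1}-\gamma^p_u\|_1\mid\mH_v\big].\label{eq:margin}
\end{align}
The first step is the choice of $\lab$. The second uses $|g(y-p)|\le1$ for all tests $g$. The third uses that $y_{v+1}$ is $\mH_{v+1}$-measurable and $\omega_v$ is alive.

\medskip{\noindent\bf Step 2.} Next we grow a random tree. An \emph{$\ell$-block} is an integer interval $[iH^\ell,(i+1)H^\ell)$. Let $J_\ell(t)$ be the $\ell$-block that follows the one containing $t$. The tree is the output of Algorithm~\ref{algo:grow}.

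\begin{algorithm}[!htbp]
\caption{Random tree}\label{algo:grow}
\begin{algorithmic}[1]
\State Draw $t$ uniformly from $[0,H^L)$, and draw a state $h$ of the process at time $t$
\State Output $\textsc{Grow}(\ell=L,\,t,\,h)$
\Statex
\Procedure{Grow}{$\ell,t,h$}
\State {\bf if} $\ell=0$ {\bf then return} a leaf labeled $\lab(h)$
\State Child $0$ is $\textsc{Grow}(\ell-1,t,h)$
\For{$a=1,\dots,k$, independently}
\State Draw $u$ uniformly from $J_\ell(t)$
\State Draw a state $h'$ at time $u$ from the process conditioned on $h$
\State Child $a$ is $\textsc{Grow}(\ell-1,u,h')$
\EndFor
\State {\bf return} the tree with these children
\EndProcedure
\end{algorithmic}
\end{algorithm}

A jump from $t$ to $J_\ell(t)$ is shorter than $2H^\ell$. Hence $\textsc{Grow}(\ell,t,h)$ only visits times in $[t,t+3H^\ell)$, and all times used below are less than $T_0$.

Fix a leaf $z$, and write $O=O(z)$. Let $t_L\le\dots\le t_0$ be the times along the path to $z$. We may realize the states on this path as $\omega_{t_L},\dots,\omega_{t_0}$ for a single sample point $\omega$ that is independent of these times. We call $\Sigma=(t_L,\dots,t_0,\omega_{t_0})$ the \emph{spine}.

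For each $\ell\in O$, draw $u_\ell$ uniformly from $J_\ell(t_\ell)$, and let $W_\ell=\textsc{Grow}(\ell-1,u_\ell,\omega_{u_\ell})$, using fresh randomness. As a labeled tree, $W_\ell$ takes at most $e^{KD}$ values. With $W=(W_\ell)_{\ell\in O}$, define
\[
\rho=\Law(W\mid\Sigma),\qquad\pi_\ell=\Law(W_\ell\mid t_\ell,\omega_{t_\ell}),\qquad\pi=\bigotimes_{\ell\in O}\pi_\ell.
\]
Given $\Sigma$, children $1,\dots,k$ of the height-$\ell$ ancestor of $z$ are samples from $\pi_\ell$, and all these samples for $\ell\in O$ are independent. Let $\hat\pi$ be the product of their empirical distributions. It is the law of the teeth of $(z,a)$ for a uniform $a$.

For $p\in Z$, define the test $G^p_W=\E[g^p\mid\Sigma,W]$, and extend it by zero to tuples $W$ outside the support of $\rho$. For any distribution $\theta$ of such tuples, define its \emph{deficit}
\begin{align}
\dfc_p(\theta)&=\sum_{\ell\in O}\E_\theta\max_{y\in W_\ell}\big(3\eps-\E_\theta[G^p_W\mid W_{\le\ell}](y-p)\big)_+\label{eq:def1}\\
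&=\max_{w,c}\ \E_\theta\sum_{\ell\in O}w_\ell\big(3\eps-G^p_W(c_\ell-p)\big).\label{eq:def2}
\end{align}
Here $y\in W_\ell$ means that $y$ is a label of $W_\ell$. In Eq.~\eqref{eq:def2}, $w_\ell\in\{0,1\}$ and $c_\ell\in W_\ell$ range over functions of $W_{\le\ell}$. The sum there is bounded by $4L$ in absolute value, so
\begin{equation}\label{eq:lip}
0\le\dfc_p(\theta)\le4L,\qquad|\dfc_p(\theta)-\dfc_p(\theta')|\le4L\|\theta-\theta'\|_1.
\end{equation}
We will bound the deficits of $\rho$, $\pi$ and $\hat\pi$ in turn.

\medskip{\noindent\bf Step 3.} We show that the trees $W_\ell$ are nearly independent:
\begin{equation}\label{eq:indep}
\E\|\rho-\pi\|_1\le\sum_{\ell\in O}\E\|\Law(W_\ell\mid\Sigma,W_{<\ell})-\pi_\ell\|_1\le L\sqrt{6KD/H}.
\end{equation}
The first inequality follows by replacing the coordinates one at a time.

For the second, fix $\ell\in O$ and condition on the $\ell$-block $I$ that contains $t_\ell$. The time $t_\ell$ was drawn uniformly from a union of $\ell$-blocks. So it is now uniform in $I$, and independent of $(\omega,W_\ell)$. Put $\nu_t=\Law(W_\ell\mid\mH_t)$ and $\Delta=3H^{\ell-1}$, so that $\pi_\ell=\nu_{t_\ell}$.

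Since $\ell$ is open, $t_{\ell-1}=t_\ell$. Thus $t_0$ and all $u_{\ell'}$ with $\ell'<\ell$ are at most $t_\ell+\Delta$. It follows that $(\Sigma,W_{<\ell})$ is a function of $t_\ell$, the state $\omega_{t_\ell+\Delta}$, and randomness independent of $(\omega,W_\ell)$. By convexity, the $\ell$-th term is at most $\E\|\nu_{t_\ell+\Delta}-\nu_{t_\ell}\|_1$. Lemma~\ref{lem:entropy} bounds this by $\sqrt{6KD/H}$.

\medskip{\noindent\bf Step 4.} We bound the deficit of $\rho$. Call the spine \emph{regular} if $t_\ell+3H^{\ell-1}\le\min J_\ell(t_\ell)$ for all $\ell\in O$. This fails with probability at most $3L/H$. Condition on a regular spine, and fix $p\in Z$.

By regularity, $t_0\le u_\ell$ for all $\ell\in O$, and $u_\ell$ increases with $\ell$. So given these times and the state $\omega_{u_\ell}$, the trees $W_{\le\ell}$ are independent of $g^p$. For any $w,c$ as in Eq.~\eqref{eq:def2}, we therefore have
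\begin{align*}
\E\big[w_\ell(3\eps-G^p_W(c_\ell-p))\mid\Sigma\big]
&=\E\big[w_\ell(3\eps-g^p(c_\ell-p))\mid\Sigma\big]\\
&=\E\big[w_\ell(3\eps-\bar g^p_{u_\ell}(c_\ell-p))\mid\Sigma\big]\\
&\le\sum_{x}\E\big[(3\eps-\bar g^p_{u_\ell}(\lab(h_x)-p))_+\mid\Sigma\big].
\end{align*}
Here $x$ ranges over the at most $K$ leaves of $W_\ell$, and $h_x$ is the state at which $x$ was labeled.

Fix $x$, and let $v$ be the time of $h_x$. Then $u_\ell\le v<u_\ell+3H^{\ell-1}$. Given the times, $(\omega_{u_\ell},h_x)$ has the same law as $(\omega_{u_\ell},\omega_v)$. By Eq.~\eqref{eq:margin}, the term of $x$ is at most
\[
\E\big[\|\gamma^p_{v+1}-\gamma^p_{u_\ell}\|_1\mid\Sigma\big]+4\Pr[B\mid\Sigma]\le\sqrt{6D/H}+4\Pr[B\mid\Sigma].
\]
The last step applies Lemma~\ref{lem:entropy} to $g^p$, under the law conditioned on $\Sigma$, with $u_\ell$ uniform in $J_\ell(t_\ell)$.

This bound holds for every $p\in Z$. Combining it with Eq.~\eqref{eq:lip} and Eq.~\eqref{eq:indep} gives
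\begin{align*}
\E\max_{p\in Z}\dfc_p(\pi)
&\le4L\cdot\frac{3L}H+LK\Big(\sqrt{\frac{6D}H}+\frac4H\Big)+4L^2\sqrt{\frac{6KD}H}\\
&\le30L^2K\sqrt{D/H}\le\frac{\delta}{3K}.
\end{align*}
By Markov's inequality,
\begin{equation}\label{eq:pi}
\Pr\big[\exists p\in Z:\dfc_p(\pi)>\delta\big]\le1/(3K).
\end{equation}

\medskip{\noindent\bf Step 5.} We pass from $\pi$ to $\hat\pi$. Fix $\Sigma$ and $p\in Z$, so that only the at most $Lk$ independent samples are random. Changing one sample changes $\hat\pi$ by at most $2/k$ in $\ell_1$ distance.

Fix $\ell\in O$, a value of $W_{\le\ell}$, and $y\in Z$. The quantity $\E_{\hat\pi}[G^p_W\mid W_{\le\ell}](y-p)$ depends only on the samples at heights above $\ell$. Its mean is $\E_\pi[G^p_W\mid W_{\le\ell}](y-p)$, and each sample changes it by at most $2/k$. By the bounded differences inequality, it is sub-Gaussian with variance proxy $L/k$. Hence the largest downward deviation over $y\in Z$, or zero if there is none, has expectation at most $\sqrt{2L\log(|Z|+1)/k}\le2\sqrt{LD/k}$.

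A uniform choice among the samples at heights at most $\ell$ has the same law as $W_{\le\ell}$ under $\pi$, and it is independent of the higher samples. So Eq.~\eqref{eq:def1} gives
\[
\E[\dfc_p(\hat\pi)\mid\Sigma]\le\dfc_p(\pi)+2L\sqrt{LD/k}\le\dfc_p(\pi)+\delta.
\]
By Eq.~\eqref{eq:lip}, each sample changes $\dfc_p(\hat\pi)$ by at most $8L/k$. Applying the bounded differences inequality again, we get
\begin{equation}\label{eq:hatpi}
\Pr\big[\exists p\in Z:\dfc_p(\hat\pi)>\dfc_p(\pi)+2\delta\big]\le e^D\exp\Big(-\frac{\delta^2k}{32L^3}\Big)\le e^{D-3DL\sqrt k}\le\frac1{3K}.
\end{equation}
The second step uses $\sqrt k\ge100DL^4/\delta^2$, and the third uses $\log K\le L\sqrt k$.

Take a union bound of Eq.~\eqref{eq:pi} and Eq.~\eqref{eq:hatpi} over the $K$ leaves. With positive probability, the tree satisfies $\dfc_p(\hat\pi)\le3\delta=\eps\eta$ for every leaf $z$ and every $p\in Z$. Fix such a tree, and let $g_a$ be $G^p$ evaluated at the teeth of $(z,a)$. By Eq.~\eqref{eq:def1} and Markov's inequality, with probability at least $1-\eta$ over $a$, we have $\E[g_a\mid a_{\le\ell}](y-p)\ge2\eps$ for all open $\ell$ and all labels $y$ of the $\ell$-th tooth. For a general $p\in Y$, the tests of a nearest point of $Z$ give margin $\eps$. So the tree is $\eps$-shattered, which is the desired contradiction.
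\end{proof}

\paragraph{Expected calibration error}
Peng \cite{Pen25} passes from $\DCE$ to $\ECE$ by repeating each distribution for many days. This needs distributions of small support, while ours may be spread over all of $Z$. We show that they can be sparsified.

\begin{lemma}\label{lem:sparse}
Some distributional forecaster has $\DCE\le13\eps T$ on every sequence in $Z^T$, and uses supports of size at most $Q=2^{O(1/\eps)}DT^2$.
\end{lemma}
\begin{proof}
Split the forecaster of Lemma~\ref{lem:distributional} into pieces with $m=\lceil4/\eps\rceil$. By Lemma~\ref{lem:split}, $\sum_i\|R_i\|\le11\eps T$. Let $M=9DT/\eps^2$. Before the first day, keep each piece $i$ independently with probability $\kappa_i=\min(1,Mb_i)$. For a fixed outcome sequence, consider the $T+2$ conditions
\[
\Big|\sum_{i\text{ kept}}\frac{\mu_t(i)}{\kappa_i}-1\Big|\le\eps\quad(t\in[T]),\qquad
\sum_{i\text{ kept}}\frac{\|R_i\|}{\kappa_i}\le12\eps T,\qquad
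\sum_{i\text{ kept and used}}\frac1M\le2^{m+2}T.
\]
In each sum the terms are independent and nonnegative, and every nonconstant term lies in $[0,1/M]$. The means are $1$, at most $\min(1,11\eps)T$, and at most $2^{m+1}T$, respectively.

By the Chernoff bound, such a sum with mean at most $\Lambda$ deviates by more than $\eps\Lambda$ with probability at most $2e^{-\eps^2\Lambda M/3}$. So each condition fails with probability at most $2e^{-3DT}$. There are at most $e^{DT}$ sequences, and $2(T+2)e^{-2DT}<1$. Hence some fixed set of kept pieces satisfies all conditions on all sequences.

The new forecaster gives each kept piece the weight $\mu_t(i)/\kappa_i$, merges pieces with the same prediction, and normalizes. Merging does not increase the error, and normalizing adds at most $\eps$ per day. The supports have size at most $2^{m+2}TM$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
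We use $T$ phases of $S=\lceil8DQ^2/\eps^2\rceil$ days. During a phase, we sample independently from the current distribution $\mu$ of the forecaster in Lemma~\ref{lem:sparse}. At the end of the phase, we feed that forecaster a point of $Z$ within $\eps$ of the average outcome. The distributional error over all $ST$ days is then at most $14\eps ST$.

Fix a phase and a point $p$ in the support of $\mu$. The sampling error is $\sum_t(\one[p_t=p]-\mu(p))(y_t-p)$, summed over the phase. Under each $g\in\mG$, this is a martingale with increments in $[-1,1]$, even for an adaptive adversary. So its expected norm is at most $2\sqrt{2SD}$. Summing over predictions and phases, we get
\[
\ECE\le14\eps ST+2TQ\sqrt{2SD}\le15\eps ST.
\]
Finally, $\log(ST)=O(L^2(\log(DL)+1/\eps))$.
\end{proof}

\section{Lower bound for calibrated forecasting}

\thmLower*

\paragraph{Hard sequence}
Fix an $\eps$-shattered $(k,L)$-tree with $2^L>T$. Running Algorithm~\ref{algo:hard} at the root visits $2^L$ leaves. We discard the first one, and play the labels of the next $T$.

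\begin{algorithm}[!htbp]
\caption{Hard sequence}\label{algo:hard}
\begin{algorithmic}[1]
\Procedure{Visit}{$v$}
\State {\bf if} $v$ is a leaf {\bf then} output $v$ and {\bf return}
\State $\textsc{Visit}(\text{child $0$ of $v$})$
\State Draw $a\in[k]$ uniformly, and $\textsc{Visit}(\text{child $a$ of $v$})$
\EndProcedure
\end{algorithmic}
\end{algorithm}

We analyze this sequence through a general criterion, which we use again in Section~\ref{sec:apps}.

\begin{lemma}\label{lem:criterion}
Let $y_1,\dots,y_T$ be adapted to a filtration $(\mH_t)$ on a finite probability space. Suppose that for every $t\in[T]$, every atom $h$ of $\mH_{t-1}$ and every $p\in Y$, there is a random test $g$ with
\[
\Pr\big[\,\E[g\mid\mH_s](y_s-p)\ge\eps\ \text{ for all }s\in[t,T]\ \big|\ h\,\big]\ge1-\eta(\eps).
\]
Then every distributional forecaster has $\E\,\DCE\ge\eps T/2$, and every randomized forecaster has $\ECE\ge\eps T/2$.
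\end{lemma}
\begin{proof}
Split a distributional forecaster with $m=\lceil16/\eps\rceil$, so that $\eta\le2^{-m}$. Whether a piece $i=(p,j)$ is first used on day $t$ is determined by the atom $h$ of $\mH_{t-1}$. If it is, take the test $g$ for $(t,h,p)$. Then
\begin{align*}
\E[\|R_i\|\mid h]&\ge\E\Big[\sum_{s\ge t}\mu_s(i)\,g(y_s-p)\ \Big|\ h\Big]\\
&=\E\Big[\sum_{s\ge t}\mu_s(i)\,\E[g\mid\mH_s](y_s-p)\ \Big|\ h\Big]
\ge\eps\E\Big[\sum_s\mu_s(i)\ \Big|\ h\Big]-2\eta b_i.
\end{align*}
The second step holds because $\mu_s(i)$ and $y_s$ are $\mH_s$-measurable. For the third, the piece has total weight at most $b_i$, and on the failure event each unit of weight loses at most $1+\eps$.

Averaging over $h$, summing over $t$ and $i$, and applying Lemma~\ref{lem:split}, we get
\[
\E\,\DCE\ge\eps T-2\eta\cdot\frac{2^{m+1}T}{m}-\frac{4T}m\ge\eps T-\frac{8T}m\ge\frac{\eps T}2.
\]
Once its coins are fixed, a randomized forecaster is a distributional forecaster that uses point masses. This gives the second claim.
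\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\mH_t$ be generated by the leaves visited up to day $t$. Fix an atom of $\mH_{t-1}$, and let $z$ be the last leaf visited. The rest of the traversal visits the teeth of $(z,a)$ in increasing order of height, for a uniform $a\in[k]^{O(z)}$.

Given $p$, take $g=g_a$ from Definition~\ref{def:comb}. If day $s$ falls in the $\ell$-th tooth, then $\mH_s$ reveals $a_{\le\ell}$, and otherwise only choices that are independent of $a$. Hence $\E[g\mid\mH_s]=\E[g_a\mid a_{\le\ell}]$, and Lemma~\ref{lem:criterion} applies.
\end{proof}

\section{Applications}\label{sec:apps}

\paragraph{Small comb dimension}
Let $d_1,\dots,d_L$ be the increments of a martingale. Its \emph{decoupled} increments $\tilde d_1,\dots,\tilde d_L$ are drawn independently given the whole path, each from the conditional law of the corresponding increment given its past.

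\begin{lemma}\label{lem:decouple}
If there is an $\eps$-shattered tree of height $L$, then some $Y$-valued martingale with $L$ steps has $\E\|\sum_\ell\tilde d_\ell\|\ge\eps L/8$.
\end{lemma}
\begin{proof}
Walk down the tree, taking child $0$ with probability $1/2$ and each other child with probability $1/(2k)$. Let $M(v)$ be the expected final label given that the walk passes through $v$. This is our martingale, and we index its steps by height.

Condition on the final leaf $z$, and assume that $O=O(z)$ is nonempty. For $\ell\in O$, let $c_\ell$ be the value of $M$ at the root of the $\ell$-th tooth of $(z,a)$. It is an average of labels of that tooth. Definition~\ref{def:comb}, applied to $p=\frac1{|O|}\sum_{\ell\in O}\E_ac_\ell$, gives
\[
\E_a\Big\|\sum_{\ell\in O}(c_\ell-\E_ac_\ell)\Big\|\ge\sum_{\ell\in O}\E_a\big[\E[g_a\mid a_{\le\ell}](c_\ell-p)\big]\ge(\eps-2\eta)|O|\ge\eps|O|/2.
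\]
For $\ell\in O$, generate $\tilde d_\ell$ by tossing a fair coin between children $0$ and $a_\ell$. Then $\E[\tilde d_\ell\mid z,a]=\frac12(c_\ell-\E_ac_\ell)$. For $\ell\notin O$, this conditional mean is zero. The claim follows from Jensen's inequality and $\E|O|=L/2$.
\end{proof}

The lemma places three sufficient conditions under Theorem~\ref{thm:upper}.
\begin{itemize}
\item {\bf Strong convexity.} Suppose $\Phi:Y\to[0,V]$ satisfies $\E\Phi(y)-\Phi(\E y)\ge\E\|y-\E y\|^2$ for all finitely supported random $y$. Then $\sum_\ell\E\|\tilde d_\ell\|=\sum_\ell\E\|d_\ell\|\le\sqrt{VL}$, so $\comb_\eps\le64V/\eps^2$. On the simplex with total variation distance, negative entropy gives $V=\log d$.
\item {\bf UMD norms.} If the norm has UMD constant $\beta$, the decoupling inequality gives $\E\|\sum_\ell\tilde d_\ell\|^2\le O(\beta^2)\E\|\sum_\ell d_\ell\|^2$ \cite[Section 4.4]{HNVW16}. So $\comb_\eps=O(\beta/\eps)$.
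\item {\bf Concentration of independent outcomes.} Suppose $\E\|\sum_{\ell=1}^L\sigma_\ell(y_\ell-y_0)\|\le\sqrt{VL}$ for all $L$ and all $y_0,\dots,y_L\in Y$, where the $\sigma_\ell$ are random signs. Symmetrization gives $\comb_\eps\le256V/\eps^2$. This covers norms of type $2$ and event classes of VC dimension $O(V)$.
\end{itemize}
Whenever $V$ or $\beta$ is bounded, $\poly(D)$ days suffice at constant accuracy.

\paragraph{Large comb dimension}
Let $E_{z,a}$ be the set of leaves in the teeth of $(z,a)$, and fix the constant $k=4/\eta(1/8)$.

\begin{lemma}\label{lem:pattern}
Suppose a $(k,L)$-tree with labels $y_x$ admits tests $g_{z,a}$ such that $g_{z,a}(y_x)-\frac12\one[x\in E_{z,a}]\in[0,\frac18]$ for all $z,a,x$. Then it is $\frac18$-shattered.
\end{lemma}
\begin{proof}
Let $Y_0$ be the convex hull of the labels. First let $p=\E_{x\sim\xi}y_x\in Y_0$. For fixed $z$, each leaf lies in $E_{z,a}$ with probability at most $1/k$. By Doob's inequality, the martingale $\E[\xi(E_{z,a})\mid a_{\le\ell}]$ stays at most $1/4$, except with probability $4/k$. When it does, $\E[g_{z,a}\mid a_{\le\ell}]$ is at most $1/4$ at $p$ and at least $1/2$ on the $\ell$-th tooth.

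This margin of $1/4$ also handles every $p$ within $1/8$ of $Y_0$. Any other $p$ is separated from all of $Y_0$ with margin $1/8$ by a single test, by the Hahn--Banach theorem.
\end{proof}

\begin{corollary}
For halfspace events over $\{0,1\}^n$ and large $n$, we have $N(1/17)\ge2^{\Omega(n)}$. For large $d$, there are a convex set and a norm in dimension at most $d$ with $N(1/17)\ge\exp(d^{\Omega(1)})$.
\end{corollary}
\begin{proof}
In both cases we apply Lemma~\ref{lem:pattern} and Theorem~\ref{thm:lower}.

For the first claim, label each leaf $x$ by the point mass at its one-hot encoding, which has $(k+1)L$ bits. A leaf $x$ lies in $E_{z,a}$ exactly when
\[
\sum_{\ell\in[L]}2^\ell\big(2\cdot\one[\ell\in O(z),\,x_\ell=a_\ell]-\one[x_\ell\ne z_\ell]\big)>0.
\]
This is a halfspace in the encoding, and we let $g_{z,a}$ be half of its indicator.

For the second claim, take a prime $q=O(L^2)$ with $q\ge\max(k+1,4L^2)$. For a non-root node $v$ at height $\ell$, let $P_v$ be the polynomial over $\mathbb F_q$ whose coefficients are the address of $v$. Let $e_v\in\{0,1\}^{Lq^2}$ be the indicator of $\{(\ell,s,P_v(s)):s\in\mathbb F_q\}$. Then $\langle e_v,e_v\rangle=q$. For $v\neq v'$, the product $\langle e_v,e_{v'}\rangle$ is at most $L$, and it is zero if their heights differ.

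Let $y_x$ be the sum of $e_v$ along the path to $x$. Let $g_{z,a}=\frac1{2q}\sum_v\langle e_v,\cdot\rangle$, summed over the roots of the teeth. The cross terms contribute at most $L^2/(2q)\le1/8$ to $g_{z,a}(y_x)$. Take $Y$ to be the convex hull of the labels and $\|\cdot\|=\max_{z,a}|g_{z,a}(\cdot)|$, modulo its kernel. The dimension is $O(L^5)$.
\end{proof}

By \cite{Pen25}, $2^{O(n)}$ days suffice for \emph{all} events over $\{0,1\}^n$. So halfspaces are already as hard as possible, up to the constant in the exponent.

\paragraph{Banach spaces}
We use two classical facts about superreflexive spaces.
\begin{itemize}
\item (James \cite{Jam72}.) If $X$ is not superreflexive, then for every $n$ there are vectors $x_1,\dots,x_n$ and functionals $f_1,\dots,f_n$, all of norm at most $1$, with $f_i(x_j)=\frac12\one[i\le j]$.
\item (Pisier \cite{Pis75}.) If $X$ is superreflexive, there are $1<s\le2\le r<\infty$ and $C$ such that all finite martingale difference sequences in $X$ satisfy
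\[
\textstyle\sum_\ell\E\|d_\ell\|^r\le C\E\|\sum_\ell d_\ell\|^r,\qquad\E\|\sum_\ell d_\ell\|^s\le C\sum_\ell\E\|d_\ell\|^s.
\]
\end{itemize}

\thmBanach*
\begin{proof}
Suppose $X$ is not superreflexive. Fix $T$, let $k=1/\eta(1/8)$, and apply James's theorem with $n=k^T$. Let $I_0=[n]$. On day $t$, split $I_{t-1}$ into $k$ equal intervals, let $I_t$ be a uniformly random one, and play $\frac12x_{\min I_t}$.

For an interval $I$, let $C_I$ be the convex hull of $\{\frac12x_j:j\in I\}$. The functionals $f_i$ show that the hulls of disjoint intervals are at distance at least $1/4$. So for any $p$, all but at most one choice of $I_t$ leave $C_{I_t}$ at distance at least $1/8$ from $p$. In that case, a test determined by $I_t$ separates $p$ with margin $1/8$ from all outcomes from day $t$ on. Lemma~\ref{lem:criterion} gives $\ECE\ge T/16$.

The converse follows the method of \cite{Pen25,FGMS25}. Divide $T=SH^L$ days recursively into $H$ equal blocks, for $L$ levels. Sub-forecaster $\ell$ predicts, throughout each level-$\ell$ block, the average outcome of its preceding sibling, or $0$ if there is none. Each day we follow a uniformly random sub-forecaster.

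The averages of the nested blocks around a uniformly random day form a martingale. Let $d_\ell$ be its increments. Comparing two consecutive siblings through their parent, we get
\[
\frac{\DCE}T\le\frac1H+\frac2L\sum_{\ell}\E\|d_\ell\|\le\frac1H+2(C/L)^{1/r}.
\]
Each smallest block uses at most $L$ predictions, so its expected sampling error is at most $L(CS)^{1/s}$. Taking $H$, $L$ and $S$ polynomial in $1/\eps$ gives $\ECE\le\eps T$.
\end{proof}

The nested interval adversary also applies to threshold events over $[n]$, where it gives $N(1/17)=\Omega(\log n)$. At constant scale, this class has bounded comb dimension and $D=O(\log^2n)$. So a polynomial dependence on $D$ cannot be avoided in Theorem~\ref{thm:upper}. We leave open whether the exponent $L^2$ can be reduced to $L$.

\begin{thebibliography}{HNVW16}
\small
\bibitem[AM11]{AM11} J. Abernethy and S. Mannor. Does an efficient calibrated forecasting strategy exist? \emph{COLT}, 2011.
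\bibitem[DDFG24]{DDFG24} Y. Dagan, C. Daskalakis, M. Fishelson and N. Golowich. From external to swap regret 2.0: An efficient reduction for large action spaces. \emph{STOC}, 2024.
\bibitem[FGMS25]{FGMS25} M. Fishelson, N. Golowich, M. Mohri and J. Schneider. High-dimensional calibration from swap regret. arXiv:2505.21460, 2025.
\bibitem[FM26]{FM26} M. Fishelson and M. Mohri. High-dimensional online calibration from harmonic weights. arXiv:2610.07740, 2026.
\bibitem[FV97]{FV97} D. Foster and R. Vohra. Calibrated learning and correlated equilibrium. \emph{Games and Economic Behavior}, 1997.
\bibitem[FV98]{FV98} D. Foster and R. Vohra. Asymptotic calibration. \emph{Biometrika}, 1998.
\bibitem[Har22]{Har22} S. Hart. Calibrated forecasts: The minimax proof. arXiv:2209.05863, 2022.
\bibitem[HK12]{HK12} E. Hazan and S. Kakade. (Weak) calibration is computationally hard. \emph{COLT}, 2012.
\bibitem[HNVW16]{HNVW16} T. Hyt\"onen, J. van Neerven, M. Veraar and L. Weis. \emph{Analysis in Banach Spaces, Volume I}. Springer, 2016.
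\bibitem[Jam72]{Jam72} R. C. James. Some self-dual properties of normed linear spaces. \emph{Annals of Mathematics Studies} 69, 1972.
\bibitem[Lit88]{Lit88} N. Littlestone. Learning quickly when irrelevant attributes abound. \emph{Machine Learning}, 1988.
\bibitem[Mon08]{Mon08} A. Montanari. Estimating random variables from random sparse observations. \emph{European Transactions on Telecommunications}, 2008.
\bibitem[MS10]{MS10} S. Mannor and G. Stoltz. A geometric proof of calibration. \emph{Mathematics of Operations Research}, 2010.
\bibitem[Pen25]{Pen25} B. Peng. High dimensional online calibration in polynomial time. arXiv:2504.09096, 2025.
\bibitem[Pis75]{Pis75} G. Pisier. Martingales with values in uniformly convex spaces. \emph{Israel Journal of Mathematics}, 1975.
\bibitem[PR24]{PR24} B. Peng and A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. \emph{STOC}, 2024.
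\bibitem[RST15]{RST15} A. Rakhlin, K. Sridharan and A. Tewari. Online learning via sequential complexities. \emph{JMLR}, 2015.
\bibitem[RT12]{RT12} P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.
\bibitem[SST11]{SST11} N. Srebro, K. Sridharan and A. Tewari. On the universality of online mirror descent. \emph{NeurIPS}, 2011.
\bibitem[Tan27]{Tan27} J. Tang. Sharp bounds for high-dimensional online calibration. arXiv:2612.46695, 2027.
\bibitem[VC71]{VC71} V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory of Probability and its Applications}, 1971.
\end{thebibliography}

\end{document}
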